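# Sharp characterisation of the Gauss-Newton conditioning in ReLU networks of arbitrary depth

Claude

*Autonomous unpublished manuscript*

## Abstract

The condition number $\kappa$ of the Gauss-Newton (GN) matrix governs the local speed of gradient descent. Its dependence on depth in non-linear networks of finite width has remained open. We determine this dependence for ReLU and Leaky ReLU networks at Gaussian initialization. For a fixed dataset and sufficiently large width $m$, we prove matching upper and lower bounds that are uniform in the depth $L$. With one output, $\kappa$ is of order $(1+L/m)^2$. With $k\ge2$ outputs it grows exponentially, and the rate jumps at a depth of order $m\log m$. For ReLU, to leading order, $\log\kappa$ equals $L/m$ up to depth $m\log m$ and then increases $2(k-1)$ times faster. In particular, width proportional to depth is necessary and sufficient for bounded conditioning. We also find the depth at which ReLU networks become worse conditioned than linear ones, and show that RMS normalization turns the quadratic law into an exponential one.

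## 1 Introduction

When a network is trained with the squared loss, the Hessian of the linearized problem is the GN matrix. Its condition number sets the number of gradient steps needed to fit a worst-case residual. One would therefore like to read this number off the architecture.

Zhao, Singh and Lucchi (2024) began such a programme. They bounded $\kappa$ in terms of the weights for deep linear networks and for Leaky ReLU networks with one hidden layer. Their experiments suggested that $\kappa$ grows quadratically with depth in linear networks, that widening in proportion to depth compensates for this, and that ReLU improves conditioning. They also observed a "self-balancing" effect: the sum over layers that forms the GN matrix is far better conditioned than its terms. They left open non-linear networks of arbitrary depth, as well as normalization layers.

Infinite-width theory does not settle these questions. There, the condition number of a ReLU network tends to a constant as the depth grows (Xiao et al., 2020; Liu et al., 2025), and the number of outputs plays no role. We show that both conclusions fail once the depth is large compared with the width.

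**Contributions.** Our main result, Theorem 1, gives the following behaviour of $\kappa$ for ReLU networks. The first row holds up to constant factors, and the second to leading order in the exponent.

| | $L=O(m)$ | $m\ll L\le m\log m$ | $L\ge m\log m$ |
|---|---|---|---|
| $k=1$ | bounded | $(L/m)^2$ | $(L/m)^2$ |
| $k\ge2$ | bounded | $e^{L/m}$ | $m\,e^{2(k-1)(L/m-\log m)}$ |

The proof identifies the source of the ill-conditioning. With several outputs, the smallest eigenvalue is sustained by neurons that are active on some training inputs and inactive on others. These neurons become exponentially rare with depth and run out near depth $m\log m$. We then compare with linear networks (Proposition 5) and with normalized networks (Proposition 6). Complete proofs are in the appendices.

## 2 Setup and background

**Setting.** Fix an output dimension $k$ and $n\ge\max(k,2)$ non-zero inputs $x_1,\dots,x_n\in\mathbb R^d$, no two of which are parallel. The network is
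$$h^0=x,\qquad z^\ell=W^\ell h^{\ell-1},\qquad h^\ell=\phi(z^\ell),\qquad F(x)=z^L\in\mathbb R^k,$$
with all hidden widths equal to $m$. The weights are independent centred Gaussians with variance a common constant divided by the fan-in (Kaiming initialization).

The activation is a positive multiple of $\max(z,\alpha z)$ with $\alpha\in[0,1)$. The multiple does not affect $\kappa$, so we write
$$\phi(z)=pz+q|z|,\qquad p,q>0,\qquad p^2+q^2=1 .$$
For $\alpha>0$ we allow every $L\ge2$. For $\alpha=0$ we allow $2\le L\le e^{m/10}$. Some such restriction is needed, because a ReLU layer outputs zero with probability $2^{-m}$.

**Gauss-Newton matrix.** With $\nabla$ the gradient in all weights, let
$$G_O=\frac1n\sum_{a=1}^n\nabla F(x_a)\nabla F(x_a)^\top .$$
As in Zhao et al. (2024), $\kappa=\kappa(G_O)$ is the ratio of the largest to the smallest non-zero eigenvalue. The non-zero eigenvalues are those of the $nk\times nk$ matrix $\widehat G$ with blocks $\frac1n\nabla F(x_a)^\top\nabla F(x_b)$, the empirical neural tangent kernel (NTK).

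**Orders of magnitude.** We write $Y\lesssim Y'$ if for every $\delta>0$ there are $A$ and $m_0$ such that
$$\mathbb P(Y\le AY')\ge1-\delta\quad\text{for all }m\ge m_0\text{ and all allowed }L .$$
The bound must also be uniform in any deterministic layer index that occurs. We write $Y\asymp Y'$ for bounds in both directions, and $Y=O_P(b)$ for $|Y|\lesssim b$. Constants may depend on $\alpha$, $k$ and the inputs, but never on $m$ or $L$. Put
$$\Omega=1+\sqrt{L/m}.$$

**Rates.** For a standard Gaussian $g$, define
$$\mu=\mathbb E\,\phi'(g)^4=\frac{2(1+\alpha^4)}{(1+\alpha^2)^2},\qquad \gamma=\frac{\mu}{2m},\qquad T=\frac{\log m}{\gamma}.$$
For ReLU, $\gamma=1/m$ and $T=m\log m$.

Let $D$ be an $m\times m$ diagonal matrix with independent entries distributed as $\phi'(g)$. If $\alpha=0$, condition it to have at least $m/4$ non-zero entries. For independent $g_i\sim N(0,I_m/m)$, let $R_j$ be the distance from $Dg_j$ to the span of $Dg_1,\dots,Dg_{j-1}$. The Lyapunov exponents and their gap are
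$$\nu_j=\mathbb E\log R_j,\qquad \Gamma_k=2(\nu_1-\nu_k)=2(k-1)\gamma+O(m^{-2}).$$
The expansion is proved in Lemma 7.

## 3 Related work

**GN conditioning and linear networks.** Zhao et al. (2024) is our starting point. Du and Hu (2019) and Hu et al. (2020) showed that deep linear networks with Gaussian initialization train efficiently when the width grows linearly with depth, and fail to when it is polynomially smaller.

**Spectrum of the NTK.** Xiao et al. (2020) and Liu et al. (2025) studied the condition number with the infinite-width limit taken first. Nguyen et al. (2021) and Bombari et al. (2022) bounded the smallest eigenvalue at finite width and fixed depth. Unlike us, they allow the sample size to grow.

**Depth comparable to width.** Hanin and Nica (2020b) and Seleznova and Kutyniok (2022) showed that fluctuations of NTK entries are governed by $L/m$. Such moment estimates do not determine the smallest eigenvalue, which depends on cancellations between inputs. Jakub and Nica (2024) computed the one-layer drift and variance of the logarithm of the angle between two inputs, and predicted its exponential decay; see also Li and Nica (2024). Our Lemma 9(a) is a many-layer form of their estimate. Kogler et al. (2026) and Haas et al. (2026) used Lyapunov exponents to study activations and input-output Jacobians.

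**Borrowed techniques.** We use the sign symmetrization of Hanin and Nica (2020a) and the description of Lyapunov exponents by Newman (1986). The recursion in Appendix B is of the type studied by Kesten (1973). Martingales indexed by layers were applied to the NTK by Buchanan et al. (2021), for widths polynomially larger than the depth.

## 4 Theoretical characterisation

Let
$$\Phi(L)=\gamma\min(L,T)+\Gamma_k\max(L-T,0).$$

**Theorem 1.** *In the setting of Section 2:*

*(a) If $k=1$, then $\kappa\asymp(1+L/m)^2$.*

*(b) If $k\ge2$, then $\log\kappa=\Phi(L)+O_P\big(1+\sqrt{L/m}\big)$.*

For $k\ge2$ and large $m$ we have $\gamma L\le\Phi(L)\le CL/m$. This gives the following consequence.

**Corollary 2.** *Along any sequence of architectures with $m\to\infty$, the condition number is bounded in probability if and only if $L/m$ is bounded.*

**Remark (role of the data).** The inputs, their number and their dimension affect only the constants and the error term. The growth rates and the transition depth do not depend on them.

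### 4.1 Spectrum of the Gauss-Newton matrix

We first normalize. Rescaling the inputs conjugates $\widehat G$ by a fixed diagonal matrix, so we may assume $|x_a|=1$. Let $\widehat G_\ell$ be the contribution of layer $\ell$ to $\widehat G$. By homogeneity, rescaling layers changes $\sum_\ell\operatorname{Var}(W^\ell_{ij})\widehat G_\ell$ only by a scalar. We may therefore take all weights to have variance $1/m$ and set $F=\sqrt m\,z^L$, provided we give the first layer the relative weight $d/m$.

Accordingly, let $\xi$ be an independent copy of the weights, with $\xi^1$ multiplied by $\sqrt{d/m}$. A dot denotes the derivative in the direction $\xi$. Up to a scalar, $\widehat G$ is the covariance of $(\dot F(x_a))_a$ given the weights. Define
$$J_a=\frac{\dot F(x_a)}{|h_a^{L-1}|},\qquad \bar G=\mathbb E_\xi\big[JJ^\top\big],$$
where the subscript $a$ refers to the input $x_a$.

**Proposition 3.** *For every $k$, $\ \lambda_{\max}(\bar G)\asymp\min(L,m)\,(1+L/m)^2$.*

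*Proof sketch.* The squared derivative of the direction $h^\ell/|h^\ell|$ satisfies $Q_{\ell+1}=\rho_{\ell+1}^2(Q_\ell+1)$, with independent multipliers. Rotation invariance gives the exact identity $\mathbb E\rho=1$. This forces $\sum_{\ell<L}(1+Q_\ell)$ to be of order $L^2$. ∎

**Proposition 4.** *If $k=1$, then $\lambda_{\min}(\bar G)\asymp\min(L,m)$. If $k\ge2$, then*
$$\lambda_{\min}(\bar G)=\min(L,m)\,e^{-\Phi(L)+O_P(\Omega)} .$$

*Proof sketch.* Say that a neuron *splits* if its pre-activation takes both signs on the data. At depth $\ell\ge m$ the angles between inputs are about $e^{-\gamma\ell}/m$. A block of $m$ layers therefore contains about $me^{-\gamma\ell}$ splitting neurons, a number that reaches one at $\ell=T$. We show that their contributions accumulate in every direction, which gives the lower bound.

After the last split, the layers act linearly on the data and contract the weakest output direction at rate $\Gamma_k$. For the upper bound we differentiate $\log|\det[F(x_1),\dots,F(x_k)]|$. The ill-conditioned matrix products cancel in this derivative, which is an exact form of self-balancing. ∎

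*Proof of Theorem 1.* Proposition 4 shows that $\bar G$ is invertible with high probability. By Lemma 9(c), the norms $|h_a^{L-1}|$ are comparable, so $\kappa\asymp\kappa(\bar G)$. Divide the estimates of Propositions 3 and 4. ∎

## 5 Comparison with linear activations

For $\alpha=1$ we have $\mu=1$, and there is no transition.

**Proposition 5.** *For a linear network with $2\le k\le\operatorname{rank}[x_1,\dots,x_n]$,*
$$\log\kappa=\Gamma_kL+O_P(\Omega),\qquad \Gamma_k=\frac{k-1}{m}+O(m^{-2}).$$

Thus the quadratic trend seen by Zhao et al. (2024) cannot persist at large depth in a sufficiently wide network with several outputs.

Now take $L\sim\tau m\log m$ with $\tau>0$ fixed. In probability,
$$\frac{\log\kappa_{\rm linear}}{\log m}\to(k-1)\tau,\qquad \frac{\log\kappa_{\rm ReLU}}{\log m}\to\min(\tau,1)+2(k-1)\max(\tau-1,0).$$
For $k\ge3$, ReLU is better by a power of $m$ when $\tau<(2k-3)/(k-1)$. For every $k\ge2$, it is worse by a power of $m$ when $\tau$ exceeds this value.

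## 6 Conditioning under layer normalization

Consider RMS normalization without trainable gains (Zhang and Sennrich, 2019), which rescales each hidden layer to a fixed norm.

**Proposition 6.** *Fix $\varepsilon>0$ and let $L\le(1-\varepsilon)T$. For the normalized network with $\alpha\in[0,1)$ and every $k\ge1$,*
$$\log\kappa=\gamma L+O_P(\Omega).$$

With one output, normalization therefore replaces quadratic growth by exponential growth. The unnormalized network can still distinguish inputs through the ratios of their norms after their directions have merged. Normalization removes these ratios.

## 7 Discussion and conclusion

**Summary.** We determined the growth of the GN condition number with depth in ReLU and Leaky ReLU networks of finite width. It is quadratic in $L/m$ for one output. It is exponential for several outputs, with a change of rate when the network stops assigning different activation patterns to different inputs.

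**Use of the results.** The rule of scaling width with depth is exactly the condition for bounded conditioning. Conclusions drawn from scalar-output models can be wrong by an exponential factor for models with two outputs.

**Limitations and future work.** We keep $n$, $d$ and $k$ fixed and do not track the dependence of the constants on them. Sample sizes or input dimensions comparable to the width are therefore not covered. The results concern initialization, and networks without biases or skip connections. Removing these restrictions would require further ideas.

## A Conventions and standard bounds

We use the normalization of Section 4.1 and take $m$ large. Let $\mathcal F_\ell$ be generated by the weights and perturbations in layers $1,\dots,\ell$. For a given input, write
$$D^\ell=\operatorname{diag}\phi'(z^\ell),\qquad B^\ell=\frac{\partial F}{\partial z^\ell},\qquad P_\ell=\frac{\partial F}{\partial h^\ell}=B^{\ell+1}W^{\ell+1},$$
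$$e^\ell=\frac{h^\ell}{|h^\ell|},\qquad u^\ell=\dot e^\ell,\qquad Q_\ell=|u^\ell|^2,\qquad r_\ell=\frac{\langle h^\ell,\dot h^\ell\rangle}{|h^\ell|^2}.$$
We call the diagonal entries of $D^\ell$ *gates*.

For $\alpha=0$, Hoeffding's inequality shows that every input has at least $m/4$ non-zero gates in every layer, except with probability $nLe^{-m/8}=o(1)$. Exact distributional statements about the gates of one input are understood conditionally on those gates having this property. The conditioning acts layer by layer and changes probabilities by $o(1)$.

Set
$$L_*=\min(L-1,\lceil12T\rceil),\qquad \omega=1+\sqrt{L_*/m},\qquad \omega_\ell=\min\{1+(\ell/m)^{2/3},\omega\}.$$
Then $\omega\le\Omega$ and $\omega=O(\sqrt{\log m})$. For every fixed $A$,
$$\sum_{\ell\le L_*}e^{-\gamma\ell+A\omega_\ell}\le C(A)m,\qquad\sum_{\ell\le L_*}e^{-\omega_\ell}\le Cm.\tag{1}$$

We use five standard facts.

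**(S1)** For adapted $Y_j\ge0$, a martingale $M$ starting at zero with predictable variation $\langle M\rangle$, and deterministic $b$,
$$\mathbb P\Big(\sum Y_j\ge Ab,\ \sum\mathbb E[Y_j\mid\mathcal F_{j-1}]\le b\Big)\le\frac1A,\qquad \mathbb P\big(\max_j|M_j|\ge A\sqrt b,\ \langle M\rangle\le b\big)\le\frac1{A^2}.$$
Both follow by stopping just before the predictable sum exceeds $b$.

**(S2)** If the increments of $M$ have conditional variance at most $C/m$, then $\max_{\ell\le L_*}|M_\ell|/\omega_\ell\lesssim1$. To see this, apply (S1) on $[0,L_*]$ and on each interval $[0,2^im]$, and sum the probabilities.

**(S3)** Let $z,z',y$ be centred and jointly Gaussian, with $z,z'$ standard and of correlation $\cos\theta$. Then $\mathbb E[\phi'(z)^2y^2]=\mathbb Ey^2$ by symmetry. Moreover,
$$\mathbb P(zz'<0)=\theta/\pi,\qquad \mathbb E\big[|y|^j1_{zz'<0}\big]\le C_j\,\theta\,(\mathbb Ey^2)^{j/2}.$$
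Indeed, the event depends only on the polar angle of a planar Gaussian, which is independent of its radius.

**(S4)** If a square matrix of fixed size has jointly Gaussian entries with covariance at least $\sigma^2I$, then $\mathbb P(\sigma_{\min}\le t\sigma)\le Ct$ (Sankar et al., 2006). This follows by splitting off independent $N(0,\sigma^2)$ entries and bounding the distance of each row from the span of the others.

**(S5)** A centred Gaussian vector $Z$ of fixed dimension satisfies $|Z|^2\asymp\lambda_{\max}(\operatorname{Cov}Z)$. We apply this conditionally.

## B One input and the largest eigenvalue

This appendix also holds for $\alpha=1$. In the notation of Section 2, let
$$\rho=\frac{R_2}{R_1},\qquad\chi=\frac{\langle Dg_1,Dg_2\rangle}{|Dg_1|^2}.$$

**Lemma 7.**

*(a) Let $E$ be an independent diagonal matrix of uniform signs. Given $\mathcal F_{\ell-1}$, the matrices $D^\ell$, $EW^\ell$ and $E\xi^\ell$ are independent. The first has the law of $D$, and the others have the Gaussian laws of the weights and perturbations.*

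*(b) For fixed $j$ and $s\in\mathbb R$,*
$$\nu_j=-\frac{3\mu-1}{4m}-(j-1)\gamma+O(m^{-2}),\qquad \operatorname{Var}\log R_j\le \frac Cm,\qquad \mathbb E\rho^s=1+s(s-1)\gamma+O(m^{-2}).$$
*Also $\mathbb E\chi^2=2\gamma+O(m^{-2})$, and $\mathbb E\chi^4+\mathbb E(\rho-1)^4\le Cm^{-2}$.*

*(c) We have $\mathbb E\rho=1$ exactly, and $\chi$ is symmetric given $\rho$.*

*Proof.* (a) Let $w$ be a row of $W^\ell$ and $\epsilon$ the corresponding sign. Then $\operatorname{sgn}(w\cdot h)=\epsilon\operatorname{sgn}(\epsilon w\cdot h)$, and $\epsilon$ is independent of the sign-flipped rows.

(b) The Gram matrix of $Dg_1,\dots,Dg_j$ is $I+\Xi$. Apart from the exponentially small effect of conditioning, $\Xi$ is an average of $m$ independent centred matrices, with
$$\mathbb E\,\Xi_{ii}^2=\frac{3\mu-1}m,\qquad \mathbb E\,\Xi_{ii'}^2=\frac\mu m,\qquad \mathbb E\,\Xi_{ii}\Xi_{i'i'}=\frac{\mu-1}m\qquad(i\ne i').$$
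Its mixed moments of orders three and four are $O(m^{-2})$. Expand $\log\det(I+\Xi)=2\sum_{i\le j}\log R_i$, $\rho^s$ and $\chi$ on the event $\|\Xi\|\le1/2$. The complement has probability at most $Ce^{-cm}$. It contributes negligibly, because each $R_i^2$ lies stochastically between constant multiples of normalized chi-square variables with at least $m/5$ degrees of freedom.

(c) For the $2\times2$ Gram matrix $\Sigma$ we have $\rho=\sqrt{\det\Sigma}/\Sigma_{11}$. The law of $\Sigma$ is rotation invariant, and the average of $\sqrt{\det\Sigma}/(v^\top\Sigma v)$ over the unit circle equals one. Replacing $g_2$ by $-g_2$ gives the symmetry. ∎

For an $\mathcal F_S$-measurable matrix $U$ with $k$ orthonormal columns, define
$$b_S=\frac{|h^S|}{|h^{L-1}|}\,\sigma_{\min}(P_SU),\qquad b'_S=\frac{|h^S|}{|h^{L-1}|}\,\frac{\sigma_{\min}(B^{S+1})}{\sqrt m}.$$

**Lemma 8.** *Let $0\le S\le L-1$.*

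*(a) The matrix $P_S$ is independent of $\mathcal F_S$. Its law is invariant under orthogonal transformations on either side.*

*(b) We have*
$$\log\sigma_{\min}(P_SU)=\nu_k(L-S)+O_P(\Omega),\qquad \log\frac{|h^{L-1}|}{|h^S|}=\nu_1(L-S)+O_P(\Omega).$$
*Hence $b_S^2=e^{-\Gamma_k(L-S)+O_P(\Omega)}$. If $k=1$, then $b_S\asymp1$. For $S\ge1$, these lower bounds on $b_S$ also hold for $b_S'$.*

*(c) The matrix $Z_\ell=\sqrt m\,(B^\ell B^{\ell\top})^{-1/2}B^\ell W^\ell$ has independent standard Gaussian entries and is independent of $\mathcal F_{\ell-1}$.*

*Proof.* (a) Let $M=D^{L-1}W^{L-1}\cdots D^{S+1}W^{S+1}$. By Lemma 7(a), Gram matrices evolve under these factors exactly as they would if the gates were independent of the weights. Thus $M^\top M$ is independent of $\mathcal F_S$ and invariant under orthogonal conjugation. Given $M$, the rows of $P_S$ are independent $N(0,M^\top M)$ vectors.

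(b) The log-volume spanned by the first $j$ columns of $MU$ is a sum of $L-1-S$ independent copies of $\log(R_1\cdots R_j)$. The leading $j\times j$ minor of $P_SU$ is this volume times the determinant of a standard Gaussian matrix. The logarithm of its modulus is therefore $(\nu_1+\dots+\nu_j)(L-S)+O_P(\Omega)$.

We claim that this modulus is $\asymp\sigma_1\cdots\sigma_j$, where $\sigma_i$ are the singular values of $P_SU$. Given the $\sigma_i$, the ratio is the modulus of
$$\langle v_1\wedge\dots\wedge v_j,\ K(v_1'\wedge\dots\wedge v_j')\rangle,$$
with independent uniform orthonormal frames and $\|K\|=1$. It is at most one. For each $K$ it vanishes with probability zero, since the same expression in Gaussian vectors is a non-zero polynomial. Compactness of $\{\|K\|=1\}$ proves the claim. Comparing $j=k$ with $j=k-1$ gives the first formula. The second is the volume computation for one vector.

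If $k=1$, then $P_Sh^S/|h^{L-1}|$ is standard Gaussian, and $|P_SU|\asymp|P_Se^S|$ by (a). Finally, choose $U\perp h^S$. Then $W^{S+1}U$ is independent of $B^{S+1}$. Testing against the bottom left singular vector of $B^{S+1}$ gives $b_S\lesssim b_S'$.

(c) This is clear for $\ell=L$. Otherwise $B^\ell=P_\ell D^\ell$. By (a), we may replace $P_\ell$ by $P_\ell E$ without changing the conditional law. This leaves $B^\ell B^{\ell\top}$ unchanged and replaces $B^\ell W^\ell$ by $B^\ell EW^\ell$. Now use Lemma 7(a). ∎

**Proof of Proposition 3.** For one layer, put $X=DWe$ and $\dot X=D(Wu+\xi e)$. Let $\Pi_X$ be the projection orthogonal to $X$. The values at the next layer are
$$u'=\frac{\Pi_X\dot X}{|X|},\qquad r'=r+\frac{\langle X,\dot X\rangle}{|X|^2}.\tag{2}$$
Since $u\perp e$, there are independent copies $(\rho_j,\chi_j)$ of $(\rho,\chi)$ such that
$$Q_{j+1}=\rho_{j+1}^2(1+Q_j),\qquad r_{j+1}=r_j+\chi_{j+1}\sqrt{1+Q_j},$$
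with $Q_1=(d/m)\rho_1^2$ and $r_1=\sqrt{d/m}\,\chi_1$.

Put $\ell=L-1$. Given $\mathcal F_\ell$, the vector $J_a$ is Gaussian with covariance $(1+Q_\ell+r_\ell^2)I_k$. Given the weights, $J$ is Gaussian with covariance $\bar G$. By (S5), it suffices to show
$$1+Q_\ell+r_\ell^2\asymp\min(\ell,m)+\ell^2/m.\tag{3}$$

*Step 1: the size of $Q_j$.* Iterating the recursion gives
$$1+Q_j=\sum_{i=0}^{j-1}(\rho_j\cdots\rho_{j-i+1})^2+\frac dm(\rho_j\cdots\rho_1)^2.\tag{4}$$
With $s=\min(j,m)$, we have
$$\mathbb E(1+Q_j)^{-1/2}\le Cs^{-1/2},\qquad\mathbb E(1+Q_j)^{1/4}\le Cs^{1/4}.\tag{5}$$
For the first bound, keep the first $s$ terms of (4), and use Jensen's inequality and $\mathbb E\rho^{-1}\le1+C/m$. For the second, group the terms into blocks of length $m$ and use subadditivity of $t^{1/4}$. Since $\mathbb E\rho^2\le1+C/m$, block number $i\ge0$ contributes at most $Cs^{1/4}(\mathbb E\rho^{1/2})^{im}\le Cs^{1/4}e^{-ci}$. Thus $1+Q_j\asymp\min(j,m)$.

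*Step 2: the upper bound on $r_\ell$.* Let $V_\ell=\sum_{1\le j<\ell}(1+Q_j)$. If $\ell\le m$, then $\mathbb EV_\ell\le C\ell^2$ by (4).

Suppose $\ell>m$. Since $\mathbb E\rho=1$,
$$\sqrt{Q_\ell}=\sqrt{Q_1}+H_\ell+M_\ell,\qquad H_\ell=\sum_{1\le j<\ell}\big(\sqrt{1+Q_j}-\sqrt{Q_j}\big),\tag{6}$$
where $M$ is a martingale with $\langle M\rangle_\ell\le CV_\ell/m$. Each summand of $H_\ell$ lies between $\frac12(1+Q_j)^{-1/2}$ and $(1+Q_j)^{-1/2}$. So (5) gives $\mathbb E\sqrt{Q_\ell}\le C\ell/\sqrt m$. By Doob's inequality,
$$\max_{j\le\ell}Q_j\lesssim\ell^2/m.\tag{7}$$

Let $\tau$ be the first time that $Q_j>y:=A\ell^2/m$, capped at $\ell$. The conditional drift of $Q$ is at least $(c/m)(1+Q_j)$. On the other hand,
$$Q_\tau\le Q_1+4(1+y)+\sum_{j<\tau}(1+Q_j)\rho_{j+1}^21_{\rho_{j+1}>2}.$$
Therefore
$$\frac cm\,\mathbb EV_\tau\le\mathbb EQ_\tau\le C(1+y)+\frac C{m^2}\,\mathbb EV_\tau .$$
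For $A\ge1$ this gives $\mathbb EV_\tau\le CA\ell^2$. Together with (7), it shows $V_\ell\lesssim\ell^2$. In both cases, (S1) now gives $r_\ell^2\lesssim\ell^2/m$.

*Step 3: the lower bound on $r_\ell$.* Fix the failure probability. By Step 1, we may assume that $\ell/m$ exceeds any prescribed constant. By (5) and Jensen's inequality, $H_\ell\gtrsim\ell/\sqrt m$, whereas $\sqrt{Q_\ell}\lesssim\sqrt m$. So (6) forces $|M_\ell|\gtrsim\ell/\sqrt m$, and (S1) gives $V_\ell\gtrsim\ell^2$.

Put $a_j=|\chi_{j+1}|\sqrt{1+Q_j}$. By (7) and Step 2,
$$\sum_{j<\ell}\mathbb E[a_j^4\mid\mathcal F_j]\lesssim\ell^4/m^3.$$
Hence (S1) gives
$$\max_ja_j\lesssim\ell m^{-3/4},\qquad \sum_ja_j^2=V_\ell\,\mathbb E\chi^2+O_P(\ell^2m^{-3/2})\asymp\ell^2/m.$$
Given all $\rho_j$ and $|\chi_j|$, the difference $r_\ell-r_1$ is a sum $\sum_j\pm a_j$ with independent signs. By the Berry–Esseen theorem, its law is within $O_P(m^{-1/4})$ of a Gaussian in Kolmogorov distance. Thus $r_\ell^2\gtrsim\ell^2/m$, which proves (3). ∎

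## C Two inputs

Fix two inputs and mark the second with a tilde. Let $\theta_\ell$ be the angle between $h^\ell$ and $\tilde h^\ell$, and put
$$\vartheta_\ell=\frac{e^{-\gamma\ell}}{\min(\ell,m)}.$$
Since $n$ is fixed, the conclusions below hold for all pairs simultaneously.

**Lemma 9.**

*(a) We have $\max_{1\le\ell\le L_*}|\log(\theta_\ell/\vartheta_\ell)|/\omega_\ell\lesssim1$.*

*(b) With probability $1-o(1)$, no neuron after layer $L_*$ splits. If $L_*<L-1$, then also $\theta_\ell\le m^{-11}e^{-\gamma(\ell-L_*)/4}$ for all $\ell\ge L_*$, with probability $1-o(1)$. For every $\delta>0$ there is $A'$ such that, with probability at least $1-\delta$, no neuron splits after layer $T_+=\lceil T+A'm\omega\rceil$.*

*(c) We have $\max_{\ell<L}\big|\log(|\tilde h^\ell|/|h^\ell|)\big|\lesssim1$.*

*Proof.* (a) Let $z,z'$ be standard Gaussians with correlation $\cos\theta$. Define $\bar\theta$ by the formula of Cho and Saul (2009):
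$$\cos\bar\theta=\mathbb E\,\phi(z)\phi(z')=\cos\theta+\frac{2q^2}{\pi}(\sin\theta-\theta\cos\theta).$$
Then $c\theta\le\bar\theta<\theta$ and $\cos\bar\theta\ge-p^2>-1$. The function $\beta(\theta)=1/\bar\theta-1/\theta$ tends to $2q^2/(3\pi)$ at zero. Hence $c\le\beta\le C$ on $(0,\pi]$.

The variables
$$Y_+=\frac{\phi(z)+\phi(z')}{2\cos(\bar\theta/2)},\qquad Y_-=\frac{\phi(z)-\phi(z')}{2\sin(\bar\theta/2)}$$
are sub-Gaussian uniformly in $\theta$. Let $(s_1,s_2,s_3)$ be the average of $m$ independent copies of $(Y_+^2,Y_-^2,Y_+Y_-)$. Its mean is $(1,1,0)$. The angle at the next layer is
$$\theta'=\arg\Big(s_1\cos^2\tfrac{\bar\theta}2-s_2\sin^2\tfrac{\bar\theta}2+i\sin\bar\theta\sqrt{s_1s_2-s_3^2}\Big).$$
On a fixed neighbourhood of $(1,1,0)$, the function $\epsilon=\log(\theta'/\bar\theta)$ is smooth in $(\bar\theta,s)$, including at $\bar\theta=0$. Set $\epsilon=0$ when $s$ falls outside this neighbourhood. This happens with probability at most $Ce^{-cm}$ per layer, so with high probability it does not happen up to layer $L_*$.

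At $\bar\theta=0$ the function is $\log(\sqrt{s_1s_2-s_3^2}/s_1)$, which is the formula for $\log\rho$. Write $z,z'=g\cos(\theta/2)\pm g'\sin(\theta/2)$. When $zz'>0$, the variables $Y_+$ and $Y_-$ equal $\phi'(g)g$ and $\phi'(g)g'$, up to factors $1+O(\theta)$. So by (S3), their fourth-order moments are within $O(\theta)$ of the moments of that pair. A Taylor expansion and Lemma 7(b) give
$$\mathbb E\epsilon=-\gamma+O(\theta/m+m^{-3/2}),\qquad\operatorname{Var}\epsilon\le C/m.$$

Let $\mathcal E_\ell=\sum_{j\le\ell}\epsilon_j$. Iterating $1/\theta'=(1/\theta+\beta(\theta))e^{-\epsilon}$ yields
$$\frac1{\theta_\ell}=\frac{e^{-\mathcal E_\ell}}{\theta_0}+\sum_{j=0}^{\ell-1}\beta(\theta_j)e^{\mathcal E_j-\mathcal E_\ell}.\tag{8}$$
By (S2), for large $A$ we have, with probability close to one,
$$|\mathcal E_\ell+\gamma\ell|\le A\omega_\ell+\frac Cm\sum_{j<\ell}\theta_j\qquad\text{for all }\ell\le L_*.$$
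Suppose $\sum_{j<\ell}\theta_j\le(\pi+1)m$, as is automatic for $\ell\le m$. Then (8) gives $\theta_j=\vartheta_je^{O(A\omega_j)}$ for $1\le j\le\ell$. By (1), $\sum_{m\le j\le\ell}\theta_j\le C(A)\le m$. The supposition therefore holds at $\ell+1$, and (a) follows by induction.

(b) Suppose $L_*<L-1$. By (a), $\theta:=\theta_{L_*}\le m^{-12}$ with high probability. Write $\tilde e=e\cos\theta+f\sin\theta$ with $f\perp e$ a unit vector. Propagate both $e$ and $f$ using the gates of the first input.

The image of $f$ is $\psi_\ell$ times the image of $e$, plus an orthogonal part of relative length $\varrho_\ell$. These start at $0$ and $1$ and satisfy
$$\psi_{\ell+1}=\psi_\ell+\chi_{\ell+1}\varrho_\ell,\qquad\varrho_{\ell+1}=\rho_{\ell+1}\varrho_\ell,$$
with independent copies of $(\rho,\chi)$. By Lemma 7(b), $\varrho_\ell^{1/2}e^{\gamma(\ell-L_*)/8}$ is a supermartingale. Hence $\sup_\ell\varrho_\ell e^{\gamma(\ell-L_*)/4}\lesssim1$, and (S1) gives $\sup_\ell|\psi_\ell|\lesssim m$.

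The propagated angle has tangent $\varrho_\ell\tan\theta/(1+\psi_\ell\tan\theta)$, so it obeys the stated bound. It equals the true angle until the first split. The conditional probability of a split in layer $\ell+1$ is at most $m\theta_\ell/\pi$. Up to the first split these probabilities sum to $O(m^{-9})$, so (S1) proves the first two claims.

For the last claim, note that $T_+\le12T$ for large $m$. On the event in (a),
$$\sum_{T_+\le\ell\le L_*}m\theta_\ell\le Cm\,e^{A\omega-\gamma T_+}\le Ce^{(A-\mu A'/2)\omega}.$$
Take $A'$ large and apply (S1).

(c) For $\ell\le m$, both log-norms are random walks with drift and variance $O(1/m)$ per step. Their maximal moduli are thus $O_P(1)$.

For later layers, put $X=\phi(We)$ and $\tilde X=\phi(W\tilde e)$. The log-ratio changes by at most $|X-\tilde X|/\min(|X|,|\tilde X|)$. Restricted to the event that both inputs have at least $m/4$ non-zero gates, this has conditional mean at most $C\theta_\ell$, by Cauchy–Schwarz. Parts (a) and (b) give $\sum_{\ell\ge m}\theta_\ell\lesssim1$. Conclude with (S1). ∎

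**Lemma 10.** *Suppose $L>m$, and let $\Delta_\ell=\tilde u^\ell-u^\ell$. For every $\delta>0$ there is $A$ such that, with probability at least $1-\delta$,*
$$|\Delta_\ell|^2\le m\,e^{-\gamma\ell+A\omega_\ell}\qquad\text{for all }m\le\ell\le L_*.$$
*Moreover, $|\tilde r_{L_*}-r_{L_*}|\lesssim\sqrt m$.*

*Proof.* Put $\bar Q_\ell=1+Q_\ell+\tilde Q_\ell$. Apply (S2) to the sums of $\log\rho_j$ in (4), and use Lemma 9(a). For large $A_1$, with probability close to one,
$$\bar Q_\ell\le me^{A_1\omega_\ell},\qquad(\theta_\ell+m\theta_\ell^2)\bar Q_\ell\le e^{-\gamma\ell+A_1\omega_\ell}\qquad(m\le\ell\le L_*).\tag{9}$$

Consider one layer, in the notation of (2). Work on the event
$$\|W\|,\|\xi\|\le3,\qquad|X|,|\tilde X|\ge1/2.$$
It fails with probability at most $Ce^{-cm}$, so with high probability it holds in all layers from $m+1$ to $L_*$. The map $X\mapsto\Pi_X/|X|$ is Lipschitz on $|X|\ge1/2$. With $y=\dot{\tilde X}-\dot X$, this gives
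$$|\Delta'|\le\frac{|\Pi_Xy|}{|X|}+C\theta\sqrt{\bar Q}.$$

Let $\mathcal I$ be the set of neurons where the gates of the two inputs differ. Outside $\mathcal I$, the vector $y$ agrees with
$$y^0=D\big(W\Delta+\xi(\tilde e-e)\big).$$
By Lemma 7(a),
$$\frac{|\Pi_Xy^0|^2}{|X|^2}=\rho'^2\big(|\Pi_e\Delta|^2+|\tilde e-e|^2\big),$$
where $\rho'$ has the law of $\rho$ given the past. On our event, $\rho'\le C$ and $\Pi_Xy^0=y^0-tX$ with $t^2\le C\bar Q$. Consequently
$$|\Pi_Xy|^2\le|y-tX|^2\le|\Pi_Xy^0|^2+C\sum_{i\in\mathcal I}\big(y_i^2+\bar QX_i^2\big).$$
By (S3), the last sum has conditional mean at most $C\theta\bar Q$. Using $(s+s')^2\le e^{\gamma/2}s^2+Cms'^2$, we obtain
$$|\Delta_{\ell+1}|^2\le e^{\gamma/2}\rho_{\ell+1}'^2|\Delta_\ell|^2+N_{\ell+1},\qquad\mathbb E[N_{\ell+1}\mid\mathcal F_\ell]\le C(\theta_\ell+m\theta_\ell^2)\bar Q_\ell,\tag{10}$$
with $N_{\ell+1}\ge0$.

By (9), (1) and (S1),
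$$\sum_{m<j\le L_*}N_j\,e^{\gamma j-(A_1+1)\omega_j}\lesssim m.$$
Also $|\Delta_m|^2\lesssim m$ by (5). The logarithms of the multipliers in (10) have mean $-3\gamma/2+O(m^{-2})$. Iterating and using (S2), we get, simultaneously for all $\ell$,
$$|\Delta_\ell|^2\le e^{-3\gamma\ell/2+O_P(1)\omega_\ell}\Big(|\Delta_m|^2+\sum_{m<j\le\ell}e^{3\gamma j/2}N_j\Big)\le m\,e^{-\gamma\ell+O_P(1)\omega_\ell}.$$

For the second claim, (3) gives $|r_m|+|\tilde r_m|\lesssim\sqrt m$. Multiply later increments of $r$ by $1_{|X|\ge1/2}$, and those of $\tilde r$ by $1_{|\tilde X|\ge1/2}$. With high probability this changes nothing up to layer $L_*$. The truncated increments are centred, because $Wu+\xi e$ is independent of $We$.

The difference $\langle\tilde X,\dot{\tilde X}\rangle-\langle X,\dot X\rangle$ is an average of $m$ independent centred terms. Since $\phi\phi'$ is Lipschitz, its variance is at most $C(|\Delta|^2+\theta^2\bar Q)/m$. By Cauchy–Schwarz, $\langle X,\dot X\rangle(|X|^2-|\tilde X|^2)$ has second moment at most $C\theta^2\bar Q/m$. The truncated increments of $\tilde r-r$ therefore have conditional variance at most
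$$\frac Cm\big(|\Delta_\ell|^2+\theta_\ell^2\bar Q_\ell\big)+Ce^{-cm}\bar Q_\ell .$$
By the first claim, (9) and (1), these variances sum to $O_P(m)$. Apply (S1). ∎

## D Lower bound on the smallest eigenvalue

The first lemma measures the gain from a neuron that may split.

**Lemma 11.** *Let $e_1,\dots,e_n$ be unit vectors with pairwise angles in $[\theta_-,\theta_+]\subset(0,1]$. For vectors $y_a$, put $y=\sum_ay_a$ and $\bar y=\max_a|y_a|$. For a standard Gaussian vector $g$, let*
$$f(g)=\sum_a\phi'(g\cdot e_a)\,g\cdot y_a.$$
*Then*
$$\mathbb Ef^2\le|y|^2+C\theta_+\bar y^2,\qquad\mathbb Ef^4\le C|y|^4+C\theta_+\bar y^4,$$
$$\mathbb Ef^2\ge(1-C\theta_+)|y|^2+c\,\theta_-\max_a|\Pi_{e_a}y_a|^2-C\theta_-^3\bar y^2 .$$

*Proof.* Unless the signs of the $g\cdot e_a$ differ, $f$ equals $f_0=\phi'(g\cdot e_1)\,g\cdot y$. We have $\mathbb Ef_0^2=|y|^2$, so (S3) gives the upper bounds.

For the lower bound, fix $a$ and write $g=te_a+g'$ with $g'\perp e_a$. Let $\mathcal A$ be the event
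$$|t|\le\epsilon\theta_-,\qquad|g'\cdot e_b|>\epsilon\theta_-\ \text{ for all }b\ne a,\qquad|g'\cdot y_a|\ge\epsilon|\Pi_{e_a}y_a|.$$
Each $g'\cdot e_b$ has standard deviation at least $\theta_-/2$. So for small $\epsilon=\epsilon(n)$ we have $\mathbb P(\mathcal A)\ge c\theta_-$.

The reflection $t\mapsto-t$ preserves $\mathcal A$ and the Gaussian measure. On $\mathcal A$ it changes only gate $a$, so it changes $f$ by $\pm2q\,g'\cdot y_a+O(\theta_-\bar y)$. Hence
$$\mathbb E[f^21_{\mathcal A}]\ge c\theta_-|\Pi_{e_a}y_a|^2-C\theta_-^3\bar y^2.$$
Removing $\mathcal A$ and the event that the signs differ lowers $\mathbb Ef_0^2$ by at most $C\theta_+|y|^2$. On what remains, $f=f_0$. Add the two contributions. ∎

The next lemma accumulates this gain over a window of layers. It applies even when most layers contain no splitting neuron.

**Lemma 12.** *Let $\Lambda$ exceed a sufficiently large constant. Let $S\le L-1$, and let $\theta_*>0$ and an integer $1\le w\le S/2$ satisfy*
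$$w\le\Lambda^{-7}\min(m,1/\theta_*),\qquad\theta_*w^2\ge1.\tag{11}$$
*Put $N=nk+n^2$. Take independent copies $\xi_1,\dots,\xi_N$ of $\xi$, set to zero outside layers $S-w+1,\dots,S$. Let $v_{a,s}$ be the derivative of $h_a^S$ along $\xi_s$.*

*Outside an event of probability $C/\Lambda$, the following holds. If all pairwise angles in layers $S-w,\dots,S$ lie in $[\theta_*/\Lambda,\Lambda\theta_*]$, then the Gram matrix of the $nN$ vectors $v_{a,s}/|h_a^S|$ is at least $\Lambda^{-2}\theta_*w^2I$.*

*Proof.* Note that (11) implies $w\ge\Lambda^7$ and $\theta_*\le\Lambda^{-14}$. Condition on $\mathcal F_{S-w}$ and rescale so that $|h_a^{S-w}|=1$. Index the window by $j=0,\dots,w$, and write $h_a,v_{a,s}$ for the current values.

For $\zeta\in\mathbb R^{n\times N}$, define
$$K_j=\Big|\sum_{a,s}\zeta_{a,s}v_{a,s}\Big|^2,\qquad I_j=\sum_s\Big|\sum_a\zeta_{a,s}h_a\Big|^2,$$
$$\bar\zeta^2=\sum_s\Big(\sum_a\zeta_{a,s}\Big)^2,\qquad\|\zeta\|_*^2=w\bar\zeta^2+\theta_*w^2|\zeta|^2.$$
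Given the past, $K_{j+1}$ is an average of $m$ independent copies of $f^2$ from Lemma 11, with
$$e_a=\big(h_a/|h_a|,0,\dots,0\big),\qquad y_a=\Big(\sum_s\zeta_{a,s}v_{a,s},\ \zeta_{a,1}h_a,\dots,\zeta_{a,N}h_a\Big).$$
Here $|y|^2=K_j+I_j$. Write $K_j=\sum_{i<j}d_i+M_j$ for the decomposition into drift and martingale. Both parts are quadratic forms in $\zeta$.

Stop at the first failure of one of the following conditions.

1. All pairwise angles lie in $[\theta_*/\Lambda,\Lambda\theta_*]$.
2. For each $a$, the Gram matrix of $h_a,v_{a,1}/\sqrt w,\dots,v_{a,N}/\sqrt w$ is within $1/8$ of $\operatorname{diag}(1,j/w,\dots,j/w)$ in operator norm.
3. For each $a$, $|h_a-h_1|\le\Lambda^2\theta_*$.
4. For all $\zeta$, $|M_j|\le\Lambda^{-2}\|\zeta\|_*^2$.

We bound the probability of stopping through conditions 2–4, assuming that condition 1 holds initially.

*Condition 2.* By (S3), this Gram matrix has drift $w^{-1}|h_a|^2\operatorname{diag}(0,1,\dots,1)$. Before stopping, its entries have conditional variance at most $C/m$. Its martingale part therefore stays below $1/16$ in norm, except with probability $Cw/m$. In that case $\big||h_a|^2-1\big|\le1/16$ throughout, and condition 2 holds.

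*Condition 3.* For centred jointly Gaussian $z,z'$ we have $\mathbb E\phi(z)\phi(z')=p^2\mathbb Ezz'+q^2\mathbb E|zz'|\ge\mathbb Ezz'$. So $|h_a-h_1|^2$ is a supermartingale. It starts below $\Lambda^2\theta_*^2$, and the failure probability is at most $C\Lambda^{-2}$.

*Condition 4.* Before stopping, $\bar y^2\le Cw|\zeta|^2$ and
$$\tfrac14\bar\zeta^2-C\Lambda^4\theta_*^2|\zeta|^2\le I_j\le4\bar\zeta^2+C\Lambda^4\theta_*^2|\zeta|^2.\tag{12}$$
Lemma 11 gives $d_j\le I_j+C\Lambda\theta_*w|\zeta|^2$. Summing and using condition 4,
$$K_j+I_j\le C\Lambda\|\zeta\|_*^2.\tag{13}$$
The increments of $M$ then have conditional variance at most
$$\frac Cm\big(\Lambda^2\|\zeta\|_*^4+\Lambda\theta_*w^2|\zeta|^4\big)\le\frac{C\Lambda^2}m\|\zeta\|_*^4,$$
where we used $\theta_*w^2\ge1$. Apply (S1) to the vectors of a $\|\cdot\|_*$-orthonormal basis and to their pairwise sums. The dimension is fixed, so by polarization the failure probability is at most $C\Lambda^6w/m\le C/\Lambda$.

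Now suppose that no condition fails. For $j\ge w/2$, condition 2 gives $\max_a|\Pi_{e_a}y_a|^2\ge cw|\zeta|^2$. The lower bound in Lemma 11 yields
$$d_j\ge I_j-C\Lambda\theta_*(K_j+I_j)+c\Lambda^{-1}\theta_*w|\zeta|^21_{j\ge w/2}-C\theta_*^3w|\zeta|^2.$$
Sum over $j<w$, and use (12), (13) and $w\theta_*\le\Lambda^{-7}$. This gives
$$K_w\ge\big(c\Lambda^{-1}-C\Lambda^{-5}-\Lambda^{-2}\big)\|\zeta\|_*^2\ge2\Lambda^{-2}\theta_*w^2|\zeta|^2.$$
Since $|h_a|^2\le9/8$, the lemma follows. ∎

**Proof of the lower bounds in Proposition 4.**

*Bounded depth.* For pairwise non-parallel $y_a$, the functions $g\mapsto\phi(g\cdot y_a)$ are linearly independent, because they fail to be differentiable on different hyperplanes. By the law of large numbers and induction, the Gram matrix of $(e_a^\ell)_a$ converges in probability to a positive definite matrix for each fixed $\ell\ge1$.

The last layer contributes $\operatorname{Gram}(e_a^{L-1})\otimes I_k$ to $\bar G$. This proves the bound for $L\le L_0$, for any fixed $L_0$.

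*Choice of the window.* Fix $\delta>0$ and let $L>L_0$. Put
$$S=\begin{cases}\min(L-1,m),&k=1,\\ \min\big(L-1,\lfloor T-A'm\omega\rfloor\big),&k\ge2,\end{cases}$$
and
$$\theta_*=\vartheta_S,\qquad\Lambda=e^{A\omega_S},\qquad w=\lfloor\Lambda^{-7}\min(S,m)\rfloor.$$
By Lemma 9(a), we can choose $A$, independently of $S$, so that the angle hypothesis of Lemma 12 holds with probability $1-\delta$ and $C/\Lambda\le\delta$.

The first condition in (11) holds by construction. The second holds if
$$\min(S,m)e^{-\gamma S}\ge4\Lambda^{14}.$$
For $S\le m$ we have $\omega_S\le2$, so it suffices to take $L_0$ and $m$ large. For $S>m$ the left side is at least $e^{\mu A'\omega/2}$, so it suffices to take $A'$ large. Thus, with probability at least $1-2\delta$, the Gram matrix in Lemma 12 is at least $\eta I$, where
$$\eta=\tfrac14\Lambda^{-16}\min(S,m)e^{-\gamma S}.$$

*Passing to the output.* Let $\mathsf A$ be the $nk\times N$ matrix whose columns are the vectors $J$ for the perturbations $\xi_1,\dots,\xi_N$. Given the weights, each column is centred Gaussian with covariance at most $\bar G$. Test against a bottom eigenvector of $\bar G$. This gives
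$$\sigma_{\min}(\mathsf AO)^2\lesssim\lambda_{\min}(\bar G)\tag{14}$$
simultaneously for all $N\times nk$ matrices $O$ with orthonormal columns.

Choose an $\mathcal F_S$-measurable $O$ such that every vector $y_{a,s}=\sum_tO_{ts}v_{a,t}$ is orthogonal to every $h_b^S$. This is possible because it imposes at most $n^2=N-nk$ linear constraints on the columns. The vectors $y_{a,s}/|h_a^S|$ still have Gram matrix at least $\eta I$. The $(a,s)$ block of $\mathsf AO$ is
$$B_a^{S+1}W^{S+1}y_{a,s}\big/|h_a^{L-1}|.$$

Condition on $\mathcal F_S$, on all $W^{S+1}h_b^S$, and on all later layers. This fixes every $B_a^{S+1}$ and $h_a^{L-1}$. By orthogonality, the vectors $W^{S+1}y_{a,s}/|h_a^S|$ remain jointly Gaussian, with covariance at least $(\eta/m)I$. The entries of $\mathsf AO$ therefore have covariance at least $\eta\min_a(b'_{S,a})^2I$. By (S4) and (14),
$$\lambda_{\min}(\bar G)\gtrsim\eta\min_a(b'_{S,a})^2.$$

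Apply Lemma 8(b). For $k=1$, we get $\lambda_{\min}(\bar G)\gtrsim\min(L,m)$. For $k\ge2$, we get
$$\lambda_{\min}(\bar G)\ge\min(L,m)\,e^{-\gamma S-\Gamma_k(L-S)-O_P(\Omega)}.$$
Since $S=\min(L,T)+O(m\omega)$, the exponent is $-\Phi(L)-O_P(\Omega)$. ∎

## E Upper bound on the smallest eigenvalue

**Proof of the upper bounds in Proposition 4.** For $L\le m$, use $\lambda_{\min}\le\lambda_{\max}$ and Proposition 3. Assume from now on that $L>m$.

*Several outputs.* Let $S=\min(L-1,T_+)$, so that $m\le S\le L_*$. By Lemma 9(b), we may assume that no neuron splits after layer $S$. Let $P=P_S$ for the first input, and let $\dot P$ be its derivative with the gates held fixed. Then, for every $a$,
$$F(x_a)=Ph_a^S,\qquad\dot F(x_a)=P\dot h_a^S+\dot Ph_a^S.$$

The matrix $\mathsf E=[e_1^S,\dots,e_k^S]$ has rank $k$ with high probability. At layer one this was shown in Appendix D. Full rank then persists almost surely, because the next pre-activations have a joint density and each input has at least $k$ non-zero gates. Write $\mathsf E=U\mathsf R$, where $U$ has orthonormal columns.

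Let $\mathsf F=[F(x_1),\dots,F(x_k)]$, and let $\bar{\mathsf F}$ be obtained by dividing column $a$ by $|h_a^{L-1}|$. The derivative of $\log|\det\mathsf F|$ is
$$\Psi=\operatorname{tr}(\mathsf F^{-1}\dot{\mathsf F}).$$
This is a linear functional of $J$ whose coefficients are the entries of $\bar{\mathsf F}^{-1}$. Hence, by (S5),
$$\lambda_{\min}(\bar G)\le\frac{\mathbb E_\xi\Psi^2}{\|\bar{\mathsf F}^{-1}\|_F^2}\lesssim\frac{\Psi^2}{\|\bar{\mathsf F}^{-1}\|^2}.\tag{15}$$

By Lemma 8(a), the bottom right singular direction of $PU$ is uniform given $\mathcal F_S$. Together with Lemma 9(c), this gives
$$\|\bar{\mathsf F}^{-1}\|\gtrsim\|\mathsf R^{-1}\|/b_S.\tag{16}$$

For the numerator, write
$$\Psi=\sum_{a\le k}r_{S,a}+\operatorname{tr}\big((PU)^{-1}\dot PU\big)+\operatorname{tr}\big(\mathsf R^{-1}(PU)^{-1}P\dot{\mathsf E}\big).\tag{17}$$
The first term is $O_P(L)$ by (3).

For the second term, let $U_\ell$ be an orthonormal basis for the image of $U$ at layer $\ell-1$. The forward and backward products cancel inside the trace. Given the weights, the term is centred Gaussian with variance
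$$\sum_{\ell>S}\|(Z_\ell U_\ell)^{-1}\|_F^2.\tag{18}$$
By Lemma 8(c) and (S4), each summand exceeds $t$ with probability at most $Ct^{-1/2}$. Some summand exceeds $(AL)^2$ with probability at most $C/A$. The sum truncated at this level has mean at most $CAL^2$. So the second term is also $O_P(L)$.

For the third term, note that $(PU)^{-1}P$ depends only on the row space of $P$, which is uniform. Thus $|(PU)^{-1}Py|\lesssim|y|$ for any $\mathcal F_S$-measurable $y$. Write
$$\dot{\mathsf E}=u_1^S\mathbf 1^\top+[\Delta_{S,a}]_{a\le k},\qquad\Delta_{S,a}=u_a^S-u_1^S.$$
Let $\theta$ be the largest pairwise angle at layer $S$. Two columns of $\mathsf E$ are within distance $\theta$, so $\|\mathsf R^{-1}\|\ge1/\theta$. Also $\mathbf 1^\top=(e_1^S)^\top\mathsf E+O(\theta^2)$, so
$$|\mathbf 1^\top\mathsf R^{-1}|\le1+C\theta^2\|\mathsf R^{-1}\|\le C\theta\|\mathsf R^{-1}\|.$$
Since $|u_1^S|\lesssim\sqrt m\le L$, the three estimates combine to
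$$|\Psi|\lesssim\|\mathsf R^{-1}\|\Big(\theta L+\max_a|\Delta_{S,a}|\Big).$$

Insert this and (16) into (15). The factor $\|\mathsf R^{-1}\|$ cancels. Lemmas 8(b), 9(a) and 10 then give
$$\lambda_{\min}(\bar G)\lesssim b_S^2\Big(\theta^2L^2+\max_a|\Delta_{S,a}|^2\Big)\le m\,e^{-\gamma S-\Gamma_k(L-S)+O_P(\Omega)}.$$
Again $S=\min(L,T)+O(m\omega)$, which proves the bound.

*One output.* Take $S=L_*$. With high probability no neuron splits after layer $S$. Let $\Psi$ now be the derivative of $\log|F(x_2)/F(x_1)|$. The variable $F(x_1)/|h_1^{L-1}|$ is standard Gaussian, so the argument for (15) gives $\lambda_{\min}(\bar G)\lesssim\Psi^2$. With all quantities taken at layer $S$,
$$\Psi=(r_{S,2}-r_{S,1})+\Big(\frac{Pu_2}{Pe_2}-\frac{Pu_1}{Pe_1}\Big)+\Big(\frac{\dot Pe_2}{Pe_2}-\frac{\dot Pe_1}{Pe_1}\Big).$$
The first term is $O_P(\sqrt m)$ by Lemma 10. So is the second, by Lemma 8(a) and (5). Given the weights, the third is centred Gaussian with variance $\sum_{\ell>S}t_\ell^2$, where
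$$t_\ell=\left|\frac{e_2^{\ell-1}}{Z_\ell e_2^{\ell-1}}-\frac{e_1^{\ell-1}}{Z_\ell e_1^{\ell-1}}\right|=\frac{|Z_\ell^{\parallel}|\sin\theta_{\ell-1}}{|Z_\ell e_1^{\ell-1}|\,|Z_\ell e_2^{\ell-1}|}.$$
Here $Z_\ell^\parallel$ is the projection of $Z_\ell$ onto the plane of the two vectors. Lemma 8(c) and Hölder's inequality with three equal exponents give
$$\mathbb E[t_\ell^{1/4}\mid\mathcal F_{\ell-1}]\le C\theta_{\ell-1}^{1/4}.$$
If $S=L-1$, there is one term, and it is $O_P(1)$. Otherwise, multiply $t_\ell$ by the indicator that $\theta_{\ell-1}$ obeys the bound in Lemma 9(b). With high probability this changes no term, and $\sum_\ell t_\ell^{1/4}$ then has mean $O(m^{-7/4})$.

In both cases the third term is $O_P(1)$. Hence $\lambda_{\min}(\bar G)\lesssim m$. ∎

## F Proofs for linear and normalized networks

**Proof of Proposition 5.** The singular value decomposition of the data matrix lets us replace the inputs by an orthonormal basis of their span. This changes $\kappa$ by at most a constant factor. Let $H^\ell$ be the matrix of their images at layer $\ell$. Let $G$ be the covariance of $(\dot F(x_a))_a$ given the weights. By Proposition 3 and Lemma 8(b),
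$$\lambda_{\max}(G)=\min(L,m)\,e^{2\nu_1L+O_P(\Omega)}.$$

A layer $\ell\ge2$ contributes $(H^{\ell-1})^\top H^{\ell-1}\otimes B^\ell B^{\ell\top}/m$ to $G$. For $\ell\le m$, the column norms and the volume of $H^{\ell-1}$ are $\asymp1$, so $\sigma_{\min}(H^{\ell-1})\gtrsim1$. By Lemma 8(b), each contribution with $2\le\ell\le\min(L,m)$ is at least $e^{2\nu_kL-A\Omega}I$ with probability $1-\delta$, for a suitable $A$. By Markov's inequality, at least half of them satisfy this bound with probability $1-2\delta$. Therefore
$$\lambda_{\min}(G)\ge\min(L,m)\,e^{2\nu_kL-O_P(\Omega)}.$$

For the reverse bound, use the determinant test with $S=0$. As in (15) and (18),
$$\lambda_{\min}(G)\le\sigma_{\min}(\mathsf F)^2\sum_{\ell=1}^L\|(Z_\ell U_\ell)^{-1}\|_F^2,\qquad\sigma_{\min}(\mathsf F)=e^{\nu_kL+O_P(\Omega)}.$$
For every $\ell$,
$$|\det\mathsf F|=\det\big(B^\ell B^{\ell\top}/m\big)^{1/2}\,|\det(Z_\ell U_\ell)|\,\operatorname{vol}\big(h_1^{\ell-1},\dots,h_k^{\ell-1}\big).$$
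The logarithms of the first and last factors are random walks, running backwards and forwards in $\ell$ respectively. Their steps have the law of $\log(R_1\cdots R_k)$. By (S1),
$$\max_\ell\big|\log|\det(Z_\ell U_\ell)|\big|\lesssim\Omega.$$
Now use $\|Z^{-1}\|\le\|Z\|^{k-1}/|\det Z|$ and $\mathbb E\|Z_\ell U_\ell\|^{2k-2}\le C$. The sum is at most $Le^{O_P(\Omega)}=\min(L,m)e^{O_P(\Omega)}$. The two bounds on $\lambda_{\min}(G)$ match, and the result follows. ∎

**Proof of Proposition 6.** By homogeneity, the normalized network is, as a function of the weights, a constant multiple of $\sqrt m\,W^Le^{L-1}$. It is homogeneous in each layer, so the reduction of Section 4.1 still applies. Its derivative is
$$J_a=\sqrt m\,\big(W^Lu_a^{L-1}+\xi^Le_a^{L-1}\big).$$
By (S5) and (5), the covariance of $J$ satisfies $\lambda_{\max}\asymp\min(L,m)$.

For the lower bound on $\lambda_{\min}$, repeat Appendix D with $S=L-1$. The window conditions hold because $L\le(1-\varepsilon)T\le T-A'm\omega$ for large $m$. The chosen perturbations $y_{a,s}$ are orthogonal to $h_a^{L-1}$, so normalization leaves the matrix $\mathsf AO$ unchanged. Since $b'_{L-1}=1$,
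$$\lambda_{\min}\ge\min(L,m)\,e^{-\gamma L-O_P(\Omega)}.$$

For $L\le m$, the matching upper bound follows from $\lambda_{\min}\le\lambda_{\max}$. For $L>m$, test against the first coordinate of $J_2-J_1$. By (S5) and Lemmas 9(a) and 10,
$$\lambda_{\min}\lesssim|\Delta_{L-1}|^2+\theta_{L-1}^2\le m\,e^{-\gamma L+O_P(\Omega)}.$$
Dividing the estimates for the two extreme eigenvalues completes the proof. ∎
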